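\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\FS}{\mathrm{FS}}
\newcommand{\FSLD}{\mathrm{FSLD}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}

\begin{document}

\title{A counting proof that Constrained-Dictionary LZ78 achieves the
Finite-State Compressibility, with and without a distortion measure}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
LZ78(LRU) is the version of LZ78 that stores only $D$ recent phrases, each of
at most $(\log D)^2$ symbols. Ziv showed that, as $D$ grows, its compression
ratio on any individual sequence over a finite alphabet tends to the
finite-state (FS) compressibility.

He also gave a lossy counterpart, for a subadditive distance measure. The
sequence is cut into frames of at least $D\log D$ letters, the $L$-vectors of
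each frame are quantized greedily, and the result is fed to LZ78(LRU) with
$\log D=L^3$. As $L$ grows, this scheme attains the distortion-limited FS
compressibility.

This note gives a short, self-contained proof of both theorems, including the
matching lower bounds. The upper bounds rest on two pigeonhole observations,
one about the dictionary and one about the quantizer. No entropy, Stirling
formula, convexity or majorization is used.
\end{abstract}

\section{Introduction and Summary of Results}

Let $\bx=x_1x_2\ldots$ be a sequence over an alphabet $\bA$ of finite size
$A\ge2$, and write $x_1^n=x_1\ldots x_n$. Logarithms are to base~2.

A finite-state encoder reads one letter at a time. The letter and the current
state determine a binary output word, possibly empty, and the next state. The
encoder is \emph{information-lossless} (IL) if, for each $n$, an input of
length $n$ can be recovered from the start state, the concatenated output and
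the end state. Let $\FS_s(x_1^n)$ be the least output length on $x_1^n$ among
IL encoders with at most $s$ states, divided by $n\log A$. The FS
compressibility is
\[
\FS(\bx)=\lim_{s\to\infty}\limsup_{n\to\infty}\FS_s(x_1^n).
\]

Ziv and Lempel \cite{ZL78} proved that LZ78 achieves $\FS(\bx)$. Ziv
\cite{Ziv} extended this to a bounded dictionary and then to lossy
compression. These two results are Theorems~1 and~2 below, and we prove both
by the same plan. LZ78(LRU) pays about $\log D$ bits for each phrase. We show
that, with a negligible number of exceptions, a finite-state competitor pays
almost as much for the same stretch of input. The references serve only to
give credit; no proof depends on them.

We describe LZ78(LRU) over an arbitrary finite alphabet $\bC$. Put
\[
b=\log D,\qquad t=b-5\log b,
\]
and assume $b\ge27$, so that $0<t<b$ and $D\ge b^2$. Call a nonempty word
\emph{short} if it has at most $b^2$ symbols.

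The dictionary is a list of at most $D$ short words, initially empty. The next
\emph{phrase} consists of the longest word in the list that is a prefix of the
unparsed input (the empty word if there is none), together with one more input
symbol. A short phrase is put at the head of the list, and the last word is
dropped if the list then has $D+1$ words. Any other phrase leaves the list
unchanged.

Under some conventions for ``recently used'', the copied word, or every listed
prefix of the phrase, is moved to the head just before the insertion. The
proofs allow these conventions too.

A phrase is sent as a pointer and a symbol, in a codeword of
\[
\beta=\lceil\log((D+1)|\bC|)\rceil
\]
bits. This is within one bit of the length $b+1+\log|\bC|$ charged in
\cite{Ziv}, a difference that affects no limit as $D\to\infty$.

\begin{lemma}
Let $W$ be a set of at most $D/b^2$ words, and let $I$ be an interval of
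$m\ge D$ input positions. Call a phrase \emph{regular} if it lies inside $I$,
is short, and is not in $W$. Then all but at most $4m/b^2$ of the phrases that
begin in $I$ are regular.
\end{lemma}

{\bf Proof:}
A short phrase $w$ enters at the head of the list. To push it out, $D$ other
words must be put at the head after it. Each of them is a nonempty prefix of a
later phrase, and a phrase of $k$ symbols has only $k$ such prefixes. So $w$
stays in the list until at least $D$ further symbols have been parsed.
Meanwhile it cannot be a phrase again, because a phrase is longer than the
longest match.

Hence at most $\lceil m/D\rceil\le 2m/D$ phrases that begin in $I$ equal a
given short word, and at most $2m/b^2$ are short words of $W$. At most $m/b^2$
phrases inside $I$ are not short. Finally, at most one phrase runs past the
end of $I$, and $1\le m/b^2$. \hfill$\square$

\medskip
Apply the algorithm to $\bx$, with $\bC=\bA$. Let $c(n)$ be the number of
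phrases that begin within $x_1^n$. The compression ratio is
\begin{equation}\label{ratio}
\rho_D(\bx)=\limsup_{n\to\infty}\frac{\beta\,c(n)}{n\log A}.
\end{equation}

\begin{theorem}
For every sequence $\bx$ over $\bA$,
\[
\lim_{D\to\infty}\rho_D(\bx)=\FS(\bx).
\]
\end{theorem}

{\bf Proof:}
Fix $s$, and let $b\ge2s^2$ and $n\ge D$. Take an encoder that attains
$\FS_s(x_1^n)$. Let $W$ be the set of short words on which, from some state,
it emits at most $t$ bits. Such a word is determined by its length, two states
and the output, so
\[
|W|\le b^2s^22^{t+1}=2s^2D/b^3\le D/b^2 .
\]
Apply Lemma~1 with $I=\{1,\ldots,n\}$. The encoder emits more than $t$ bits on
every regular phrase, and therefore
\[
c(n)\le\frac{n\log A}{t}\,\FS_s(x_1^n)+\frac{4n}{b^2}.
\]
As $D\to\infty$ we have $\beta/t\to1$ and $\beta/b^2\to0$. Letting $n$, then
$D$, then $s$ tend to infinity gives $\limsup_D\rho_D(\bx)\le\FS(\bx)$.

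Conversely, LZ78(LRU) is itself a finite-state encoder. Its state is the list
and a buffer of unparsed letters. Whenever the buffer reaches
$\lfloor b^2\rfloor+1$ letters, it removes one phrase and emits its codeword.
The start state and the output determine the removed phrases, and the end
state holds the rest of the input, so this encoder is IL. It emits at most
$\beta c(n)$ bits on $x_1^n$. Hence $\FS(\bx)\le\rho_D(\bx)$.
\hfill$\square$

\medskip
The observation that equal phrases are far apart, and the finite-state nature
of LZ78(LRU), come from \cite{Ziv}. Counting phrases through their spacing is
a standard device for LZ77; see \cite{ZL77} and \cite[Lemma~4.1]{Wu}. Counting
outputs for each pair of states comes from \cite{ZL78}, and discarding a small
set of cheap words is in the manner of Ornstein and Weiss \cite{OW}. Shields
\cite{Sh} proved the analogue of Theorem~1 for sliding-window LZ77. We do not
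treat the LZ77 and LZW variants mentioned in \cite{Ziv}.

We turn to lossy compression. Let $d$ be a distance measure between words of
equal length that is subadditive:
\[
d(uu';zz')\le d(u;z)+d(u';z').
\]
Fix $d_{\max}\ge0$, and say that $z$ \emph{covers} $u$ if
$d(u;z)\le|u|\,d_{\max}$. As for any distance, $d(a;a)=0$ for each letter $a$.
We use only two consequences: every word covers itself, and a concatenation of
covers is a cover.

A \emph{distortion-limited} encoder for $L$-vectors is a finite-state encoder
with input alphabet $\bA^L$ in which, at each step, the start state, the
output word and the end state determine a cover of the input vector. For $n$ a
multiple of $L$, let $\FSLD_s(x_1^n|L)$ be the least output length on $x_1^n$
among such encoders with at most $s$ states, divided by $n\log A$. Here one
encoder serves all the vectors of $x_1^n$. Following \cite{Ziv}, put
\[
\FSLD(\bx;d_{\max})=\limsup_{s\to\infty}\limsup_{L\to\infty}
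\limsup_{n\to\infty}\FSLD_s(x_1^n|L).
\]
A related model of lossy finite-state encoding is studied by Merhav \cite{Me}.

Ziv's scheme has parameters $L\ge3$, $b=\log D=L^3$, and a multiple $N$ of $L$
with $N\ge D\log D$. (The abstract of \cite{Ziv} has $L=\log D$, but the scheme
to which its theorem refers has $\log D=L^3$.)
\begin{enumerate}
\item Cut $\bx$ into \emph{frames} of $N$ letters, and each frame into
$M=N/L\ge D$ vectors of length $L$.
\item In each frame, choose a $z\in\bA^L$ that covers as many unreplaced
vectors as possible, and replace those vectors by $z$. Break ties arbitrarily,
and repeat until all vectors have been replaced.
\item Encode the resulting sequence by LZ78(LRU) over $\bC=\bA^L$.
\end{enumerate}
From now on, $c(n)$ counts the phrases of this scheme that begin within the
first $n$ letters, and $\beta=L^3+O(L)$. Let $\hat\rho_L(\bx)$ be the
corresponding compression ratio, given by the right side of (\ref{ratio}).

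In a given frame, let $Z_1,\ldots,Z_M$ be the vectors that replace the
original vectors $X_1,\ldots,X_M$. Let $q(z)$ be the fraction of positions $i$
with $Z_i=z$.

\begin{lemma}
Let $S$ be a set of positions in the frame whose vectors $X_i$ have a common
cover. For every $\theta\ge0$, at most $\theta M$ positions $i\in S$ have
$q(Z_i)\le\theta$.
\end{lemma}

{\bf Proof:}
Consider the first greedy step that replaces the vector at one of these
positions. It replaces at most $\theta M$ vectors. The common cover would have
replaced the vectors at all of these positions, and the greedy choice replaces
at least as many. \hfill$\square$

\begin{lemma}
Let $s\ge1$ and $\lambda=s^2b^3$. For every multiple $n$ of $N$,
\[
c(n)\le\frac{n\log A}{t}\,\FSLD_s(x_1^n|L)
+\frac nL\left(\frac{\log\lambda}{t}+\frac5{b^2}\right).
\]
\end{lemma}

{\bf Proof:}
Take an encoder that attains $\FSLD_s(x_1^n|L)$. Fix a frame, and let $\ell_i$
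be the number of bits that the encoder emits on $X_i$. Call position $i$
\emph{bad} if
\[
\ell_i<b\quad\text{and}\quad q(Z_i)\le2^{-\ell_i}/\lambda .
\]
Classify the positions with $\ell_i=\ell$ by start state, output word and end
state. There are at most $s^22^\ell$ classes, and each has a common cover. By
Lemma~2, each contains at most $M2^{-\ell}/\lambda$ bad positions. Summing
over the classes and over $\ell=0,\ldots,b-1$, there are at most
$bs^2M/\lambda=M/b^2$ bad positions.

Extend $q$ to words over $\bA^L$ by $q(z_1\ldots z_k)=q(z_1)\cdots q(z_k)$,
and let $W$ be the set of short words $w$ with $q(w)\ge2^{-t}$. Since $q$ sums
to $1$ over the words of each length,
\[
|W|\le b^22^t\le D/b^2 .
\]
Apply Lemma~1 with $I$ equal to the frame. All but at most $5M/b^2$ of the
phrases that begin in the frame are regular and contain no bad position. If
such a phrase occupies the set of positions $J$, then
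\begin{equation}\label{cost}
\sum_{i\in J}(\ell_i+\log\lambda)>t .
\end{equation}
This is clear if $\ell_i\ge b$ for some $i\in J$. Otherwise it follows from
\[
2^{-t}>\prod_{i\in J}q(Z_i)>\prod_{i\in J}\frac{2^{-\ell_i}}{\lambda},
\]
where the first inequality holds because the phrase is short and not in $W$,
and the second because no position is bad.

The phrases are disjoint, so by (\ref{cost}) at most
\[
\frac1t\left(\sum_{i=1}^M\ell_i+M\log\lambda\right)+\frac{5M}{b^2}
\]
phrases begin in the frame. Now sum over the $n/N$ frames. \hfill$\square$

\medskip
The route taken in \cite{Ziv} has three steps: an empirical-entropy lower
bound for the competitor, obtained from Stirling's formula; a majorization
argument that the greedy quantizer has nearly the least entropy; and an appeal
to Theorem~1. The second step amounts to the theorem on minimum-entropy set
cover of Halperin and Karp \cite{HK}, whose additive constant was sharpened to
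$\log e$ by Cardinal, Fiorini and Joret \cite{CFJ}. The third step needs a
uniform version of Theorem~1, because both the alphabet and the quantized
sequence change with $D$.

Lemma~3 takes the place of all three steps. From the analysis of greedy set
cover \cite{Ch,CFJ} it keeps only the basic observation, which is Lemma~2. The
removal of bad positions resembles Barron's pointwise comparison of code
lengths \cite{Ba}. The price is a loss of $\log\lambda=O(\log(sL))$ bits per
vector, which is negligible per letter.

It remains to show that the scheme cannot beat the benchmark.

\begin{lemma}
For all $L$ and $N$ as above, $\FSLD(\bx;d_{\max})\le\hat\rho_L(\bx)$.
\end{lemma}

{\bf Proof:}
Fix $L$. A phrase spans at most $P=L(b^2+1)$ letters. For $K\ge2P$ we build a
one-state encoder for $K$-vectors.

A \emph{description} is a header followed by $k\le K$ codewords of LZ78(LRU).
The header specifies $k$, a dictionary list, and two words $u,v$ of fewer than
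$P$ letters each. With $L$ fixed, it takes $O(\log K)$ bits. The word
described is $uw_1\ldots w_kv$, where $w_1,\ldots,w_k$ are the phrases decoded
starting from that list. Every $K$-vector has a description: parse it until
fewer than $P$ letters remain, and put those in $v$. Our encoder maps each
$K$-vector to a shortest description of a word that covers it.

Consider a $K$-vector of $\bx$, and the phrases of the scheme that lie wholly
inside it. Let $u$ and $v$ be the letters of the vector before and after these
phrases, and take the list in force just before the first of them. The word so
described is a concatenation of covers, so it covers the vector. Our encoder
therefore spends at most $\beta$ bits for each of these phrases, plus the
header. Thus, for every $s$ and every multiple $n$ of $K$,
\[
\FSLD_s(x_1^n|K)\le\frac{\beta\,c(n)}{n\log A}
+O\!\left(\frac{\log K}{K}\right).
\]
Let $n$, then $K$, then $s$ tend to infinity. \hfill$\square$

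\medskip
Since $c(n)$ grows by at most $M$ within a frame, $\hat\rho_L(\bx)$ may be
computed along multiples of $N$. Lemma~3 then gives, for every $s$,
\begin{align*}
\hat\rho_L(\bx)\le{}&\frac\beta t\,\limsup_{n\to\infty}\FSLD_s(x_1^n|L)\\
&+\frac{1}{L\log A}
\left(\frac\beta t\log(s^2L^9)+\frac{5\beta}{b^2}\right).
\end{align*}
As $L\to\infty$, we have $\beta/t\to1$, and the second line tends to $0$.
Letting $s\to\infty$ afterwards yields
$\limsup_L\hat\rho_L(\bx)\le\FSLD(\bx;d_{\max})$. Together with Lemma~4, this
proves the main theorem of \cite{Ziv}.

\begin{theorem}
Let $d$ be a subadditive distance measure and let $d_{\max}\ge0$. For each
$L\ge3$, let $\log D=L^3$, and let $N\ge D\log D$ be any multiple of $L$.
Then, for every sequence $\bx$ over $\bA$, greedy quantization followed by
LZ78(LRU) reproduces each of its consecutive $L$-vectors within distance
$Ld_{\max}$, and
\[
\lim_{L\to\infty}\hat\rho_L(\bx)=\FSLD(\bx;d_{\max}).
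\]
\end{theorem}

\end{document}
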